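# A NECESSARY AND SUFFICIENT CONSTRAINT QUALIFICATION FOR SURROGATE DUALITY WITH SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a feasible system of finitely many inequalities given by real-valued convex set functions on an atomless finite measure space with separable $L_1$. We prove that surrogate duality, with dual attainment, holds for all $w^*$-upper semicontinuous quasiconvex objectives if and only if it holds for all objectives $\Omega\mapsto\int_\Omega v\,dm$, $v\in L_1$. This yields a necessary and sufficient constraint qualification, as asked for by Kuroiwa, Lee and Suzuki. For $w^*$-lower semicontinuous constraints, it is the closedness of a cone in $L_1\times\mathbb R$. The equivalence fails for countably many constraints with finitely supported multipliers.

*2020 Mathematics Subject Classification.* 26B25, 46N10, 49N15.

*Key words and phrases.* Quasiconvex set function, surrogate duality, constraint qualification.

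## 1. Introduction

In many optimization problems the unknown is a measurable set. Morris [11] gave a notion of convexity for functions of such a variable, in which convex combinations are replaced by weakly* convergent sequences of sets, and he proved Lagrange duality. See [5, 17] for later developments.

For quasiconvex objectives, the natural counterpart of Lagrange duality is surrogate duality [7, 9]. It replaces the constraints by one nonnegative combination of them. On vector spaces, Suzuki and Kuroiwa [13] characterized it by a closed cone constraint qualification, and a robust version is given in [15].

For set functions, Kuroiwa, Lee and Suzuki [8, Theorem 3.1] proved surrogate duality for a $w^*$-upper semicontinuous quasiconvex objective and finitely many convex constraints satisfying the Slater condition. The later duality theorems for set functions in [14] also assume a Slater condition. The problem of finding a necessary and sufficient qualification was left open in [8, Remark 3.2], and we know of no earlier solution.

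In this paper, we solve this problem for finite feasible systems in the setting of [8]. The form of our qualification is modelled on [13], but its sufficiency needs a different proof. On a vector space, an open convex level set can be separated from the convex feasible set. Here the feasible family need not be convex in the sense of Morris, and a level set that misses it may meet its convex hull. Our main step shows that the existence of multipliers for linear objectives forces the separation that is needed.

Section 2 contains the definitions and a separation theorem for open convex subfamilies. In Section 3, we characterize surrogate duality, recover the theorem of [8], and give explicit criteria and examples.

## 2. Preliminaries

Throughout, $(X,\mathcal A,m)$ is an atomless finite measure space with $L_1$ separable. We normalize $m(X)=1$ and identify sets that differ by a null set. Write $\chi_\Omega$ for the characteristic function of $\Omega$, put $\langle v,f\rangle=\int vf\,dm$, and let
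$$K=\{f\in L_\infty\mid 0\le f\le1\}.$$
Interiors in $L_\infty$ refer to the norm. Thus $f\in\operatorname{int}K$ means that $\gamma\le f\le1-\gamma$ for some $\gamma>0$. For $\mathcal V\subset\mathcal A$, let $\overline{\mathrm{co}}\,\mathcal V$ be the $w^*$-closed convex hull of $\chi_{\mathcal V}=\{\chi_\Omega\mid\Omega\in\mathcal V\}$.

We give $\mathcal A$ the complete metric $m(\Omega\triangle\Lambda)$. For $f\in K$,
$$\|f-\chi_\Omega\|_1=m(\Omega)+\langle1-2\chi_\Omega,f\rangle,\tag{2.1}$$
which is affine and $w^*$-continuous in $f$. Hence the metric topology of $\mathcal A$ is its $w^*$-topology, and $\chi_\Omega\in\overline{\mathrm{co}}\,\mathcal V$ if and only if $\Omega$ is in the closure of $\mathcal V$ in $\mathcal A$.

Fix a dense sequence $\{\Theta_n\}$ in $\mathcal A$. The norm $\rho(f)=\sum_{n\ge1}2^{-n}|\int_{\Theta_n}f\,dm|$ satisfies $\rho\le\|\cdot\|_1$ and induces the $w^*$-topology on bounded subsets of $L_\infty$. For vector functions, we sum $\rho$ and $\langle\cdot,\cdot\rangle$ over the coordinates.

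We use three classical results.

- **Lyapunov's theorem.** For $f\in K$ and $v_1,\dots,v_n\in L_1$, there is $\Gamma$ with $\{f=1\}\subset\Gamma\subset\{f>0\}$ and $\langle v_i,\chi_\Gamma\rangle=\langle v_i,f\rangle$ for all $i$. In particular, $f$ is the $w^*$-limit of a sequence of such $\chi_\Gamma$. Using $f=1/2$, we fix a $w^*$-null sequence $\{\xi_l\}$ of functions with values $\pm1$ and integral zero.
- **The Yosida–Hewitt theorem** [16]. For $\nu\in L_\infty^*$, there are $v\in L_1$ and decreasing sets $E_n$ with $m(E_n)\to0$ such that $\nu(f)=\langle v,f\rangle$ whenever $f$ vanishes on some $E_n$. We call $v$ the regular part of $\nu$.
- **Asplund's theorem** [1]. A continuous concave function on a Hilbert space is Fréchet differentiable on a dense set.

A *Morris sequence* for $(\alpha,\Omega,\Lambda)\in[0,1]\times\mathcal A\times\mathcal A$ is a sequence $\Gamma_n=\Omega_n\cup\Lambda_n\cup(\Omega\cap\Lambda)$ with $\chi_{\Omega_n}\xrightarrow{w^*}(1-\alpha)\chi_{\Omega\setminus\Lambda}$ and $\chi_{\Lambda_n}\xrightarrow{w^*}\alpha\chi_{\Lambda\setminus\Omega}$. Subsequences of Morris sequences are Morris sequences, so the definitions used in [8] can be stated as follows.

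**Definition 2.1.** A family $\mathcal U\subset\mathcal A$ is *convex* if every Morris sequence for $(\alpha,\Omega,\Lambda)$ with $\Omega,\Lambda\in\mathcal U$ is eventually in $\mathcal U$. A function $F:\mathcal A\to\mathbb R$ is *convex* if
$$\limsup_n F(\Gamma_n)\le(1-\alpha)F(\Omega)+\alpha F(\Lambda)$$
for every $(\alpha,\Omega,\Lambda)$ and every Morris sequence for it. It is *quasiconvex* if this holds with $\max\{F(\Omega),F(\Lambda)\}$ on the right.

Any sequence satisfying
$$\Omega\cap\Lambda\subset\Gamma_n\subset\Omega\cup\Lambda,\qquad \chi_{\Gamma_n}\xrightarrow{w^*}(1-\alpha)\chi_\Omega+\alpha\chi_\Lambda$$
is a Morris sequence. We call it *inner*. A family or a function is *inner convex* if it satisfies Definition 2.1 for inner sequences. Convexity implies inner convexity.

The following facts are elementary; (ii) is the usual theorem of the alternative.

**Lemma 2.2.** *Let $H_1,\dots,H_k:\mathcal A\to\mathbb R$ be inner convex.*

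(i) *Each $H_i$ is upper semicontinuous (usc).*

(ii) *If $\max_iH_i\ge b$ on a nonempty inner convex family $\mathcal W$, then some convex combination of the $H_i$ is at least $b$ on $\mathcal W$.*

*Proof.* Every sequence converging to $\Omega$ is inner for $(0,\Omega,X\setminus\Omega)$, which gives (i).

For (ii), let $Y$ be the set of $y\in\mathbb R^k$ such that some $\Omega\in\mathcal W$ satisfies $H_i(\Omega)<y_i$ for all $i$. This set is open and convex, is stable under adding $\mathbb R^k_+$, and omits $(b,\dots,b)$. Separating this point from $Y$ gives (ii). ∎

We now state the separation theorem.

**Theorem 2.3.** *Let $P:\mathcal A\to[0,\infty)$ be inner convex, let $C\subset K$ be nonempty, convex and $w^*$-compact, and put $\beta(v)=\min_{c\in C}\langle v,c\rangle$. Let $\Omega_0\in\mathcal A$ satisfy $\chi_{\Omega_0}\notin C$. Assume:*

(H1) *$C\subset\overline{\mathrm{co}}\,\{\Omega\mid P(\Omega)<\varepsilon\}$ for every $\varepsilon>0$.*

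(H2) *For every $v\in L_1$ with $\langle v,\chi_{\Omega_0}\rangle<\beta(v)$, there is $R\ge0$ such that*
$$\langle v,\chi_\Omega\rangle+RP(\Omega)\ge\beta(v)\quad\text{for all }\Omega\in\mathcal A.\tag{2.2}$$

*Then the following hold.*

(a) *There is $c^*\in C\cap\operatorname{int}K$.*

(b) *If $\mathcal U$ is open and inner convex, $\Omega_0\in\mathcal U$, and $\chi_{\mathcal U}\cap C=\emptyset$, then there is $v\in L_1$ with $\langle v,\chi_\Omega\rangle<\beta(v)$ for all $\Omega\in\mathcal U$.*

The proof occupies the rest of this section, and its hypotheses are in force in Lemmas 2.4–2.7. The affine involution $f\mapsto\chi_{\Omega_0}+(1-2\chi_{\Omega_0})f$ preserves $K$, distances, the $w^*$-topology and inner sequences. We may therefore assume that $\Omega_0=\emptyset$.

Then $0\notin C$, and we fix $\bar v\in L_1$ with $\beta(\bar v)\ge1$. The function $\beta$ is superadditive, positively homogeneous and 1-Lipschitz. For $R\in\mathbb N$, put
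$$B_R=\{v\in L_1\mid \|v\|_1\le R\text{ and (2.2) holds}\},\qquad q_R(f)=\sup_{v\in B_R}\big(\beta(v)-\langle v,f\rangle\big).$$
The sets $B_R$ are closed and increasing, contain $0$, and cover the open set $\{\beta>0\}$. The function $q_R$ is nonnegative, convex, $w^*$-lower semicontinuous and $R$-Lipschitz on $L_\infty$. It satisfies $q_R(\chi_\Omega)\le RP(\Omega)$.

**Lemma 2.4.** *If $\beta(v)>0$ and $\varepsilon>0$, there is a nonempty open family $\mathcal W$ such that*
$$\langle v,\chi_\Gamma\rangle<\beta(v)+\varepsilon,\qquad \operatorname{dist}_{L_\infty}(\chi_\Gamma,C)<\varepsilon\qquad(\Gamma\in\mathcal W).$$
*Moreover, Theorem 2.3 (a) holds.*

*Proof.* By Baire's theorem, some $B_R$ contains a closed ball of radius $r>0$ whose center $v_0$ satisfies $\|v_0-v\|_1<\varepsilon/4$. For $\|u\|_1\le1$, apply (2.2) to $v_0+ru$. By superadditivity,
$$r\big(\beta(u)-\langle u,\chi_\Gamma\rangle\big)\le\langle v_0,\chi_\Gamma\rangle-\beta(v_0)+RP(\Gamma).$$
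Since $C$ is $w^*$-compact and convex, the supremum of the left side over $u$ is $r\operatorname{dist}_{L_\infty}(\chi_\Gamma,C)$. The family
$$\mathcal W=\{\Gamma\mid P(\Gamma)<\eta,\ \langle v_0,\chi_\Gamma\rangle<\beta(v_0)+\eta\}$$
is open by Lemma 2.2 and nonempty by (H1). It has the required properties for small $\eta>0$.

For (a), take $v=\bar v$, $\varepsilon=1/4$ and $\Gamma\in\mathcal W$. Partition $X$ into sets $E_1,\dots,E_n$ so small that all $\Gamma\cup E_i$ and $\Gamma\setminus E_i$ lie in $\mathcal W$. Approximate their $2n$ characteristic functions uniformly within $1/4$ by elements of $C$. The average of these elements lies between $3/(8n)$ and $1-3/(8n)$. ∎

The next lemma shows that $q_R$ is asymptotically unaffected by small oscillations around points of $C$.

**Lemma 2.5.** *If $c\in C$, $\psi\in L_\infty$ and $|\psi|\le c(1-c)$, then $q_R(c+\psi\xi_l)\to0$ for every $R$.*

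*Proof.* Fix $\varepsilon>0$, and let $\mathcal V=\{P<\varepsilon\}$, which is open. We first show that $c$ belongs to the *norm*-closed convex hull $T$ of $\chi_{\mathcal V}$.

Let $\nu\in L_\infty^*$ have regular part $v$ and associated sets $E_n$. For $\Omega\in\mathcal V$ and large $n$, all sets $(\Omega\setminus E_n)\cup E$ with $E\subset E_n$ lie in $\mathcal V$. Hence $\chi_{\Omega\setminus E_n}+c\chi_{E_n}\in T$, and
$$\sup_T\nu\ge\nu(c)+\langle v,(\chi_\Omega-c)\chi_{X\setminus E_n}\rangle.$$
Let $n\to\infty$ and then take the supremum over $\Omega$. By (H1), $\sup_T\nu\ge\nu(c)$. As $\nu$ was arbitrary, $c\in T$.

Choose a finite convex combination $c'=\sum_ia_i\chi_{\Omega_i}$ with $\Omega_i\in\mathcal V$ and $\|c-c'\|_\infty<\varepsilon$. Write $\psi=c(1-c)\zeta$ with $|\zeta|\le1$, and put
$$f_l^{ij}=\tfrac12\big(\chi_{\Omega_i}+\chi_{\Omega_j}+\zeta\xi_l\chi_{\Omega_i\triangle\Omega_j}\big).$$
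Fix $i,j$. By Lyapunov's theorem and lower semicontinuity, there are sets $\Gamma_l$ between $\Omega_i\cap\Omega_j$ and $\Omega_i\cup\Omega_j$ with
$$\rho(\chi_{\Gamma_l}-f_l^{ij})<1/l,\qquad q_R(\chi_{\Gamma_l})>q_R(f_l^{ij})-1/l.$$
They form an inner sequence for $(1/2,\Omega_i,\Omega_j)$. Therefore
$$\limsup_lq_R(f_l^{ij})\le R\limsup_lP(\Gamma_l)\le R\varepsilon.$$
Finally,
$$\sum_{i,j}a_ia_jf_l^{ij}=c'+c'(1-c')\zeta\xi_l,$$
and this function is uniformly within $2\varepsilon$ of $c+\psi\xi_l$. Convexity and the Lipschitz bound give $\limsup_lq_R(c+\psi\xi_l)\le3R\varepsilon$. ∎

For $f\in L_\infty$, define
$$\kappa(f)=\sup\{s\ge0\mid f\in sC\},$$
where $\sup\emptyset=-\infty$. This function is concave and positively homogeneous, and $\kappa(f)\le\langle\bar v,f\rangle$. By compactness of $C$, a finite supremum is attained and $\kappa$ is $w^*$-usc on $K$.

We next obtain multipliers in $L_1$. Discarding the singular part of a separating functional is a classical device, see [2]. Here it is justified by Lemma 2.4.

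**Lemma 2.6.** *Let $A_1,\dots,A_k$ be linearly independent linear forms on $\mathbb R^d$, acting pointwise on $L_\infty^d$. Let $Z\subset L_\infty^d$ be convex, with an interior point $z^*$ such that $\kappa(A_jz^*)>-\infty$ for all $j$. Let $\Phi:Z\to\mathbb R$ be convex and bounded above. Suppose that, whenever $z\in Z$ and $m(E_n)\to0$, we have $z\chi_{X\setminus E_n}\in Z$ for large $n$ and $\Phi(z\chi_{X\setminus E_n})\to\Phi(z)$.*

*If $\Phi(z)\ge\sum_j\kappa(A_jz)$ on $Z$, then there are $v_j\in L_1$ with $\beta(v_j)\ge1$ such that $\Phi(z)\ge\sum_j\langle v_j,A_jz\rangle$ on $Z$.*

*Proof.* Put $A=(A_1,\dots,A_k)$, which is an open map onto $L_\infty^k$. The convex set $\{(Az,t)\mid z\in Z,\ t>\Phi(z)\}$ is disjoint from the convex cone $\{(y,t)\mid t\le\sum_j\kappa(y_j)\}$. The point $(Az^*,t)$ is interior to the first set for large $t$, and belongs to the cone for very negative $t$. Hence the sets are separated by a functional that can be normalized to $t-\sum_j\nu_j(y_j)$, with $\nu_j\in L_\infty^*$. It is nonnegative on the first set and nonpositive on the cone. Thus
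$$\nu_j\ge1\ \text{ on }C,\qquad \Phi(z)\ge\sum_j\nu_j(A_jz)\ \text{ on }Z.$$
Let $v_j$ be the regular part of $\nu_j$. By taking unions, we may use the same sets $E_n$ for all $j$. Substituting $z\chi_{X\setminus E_n}$ for $z$ and letting $n\to\infty$ gives $\Phi(z)\ge\sum_j\langle v_j,A_jz\rangle$.

It remains to prove $\beta(v_j)\ge1$. Suppose that a functional $\nu\ge1$ on $C$ has regular part $v$ with $\beta(v)>0$, and let $E_n$ be its associated sets. Take $\mathcal W$ from Lemma 2.4 and $\Gamma\in\mathcal W$. Then $\Gamma\setminus E_n\in\mathcal W$ for large $n$, so
$$1\le\nu(\chi_{\Gamma\setminus E_n})+\varepsilon\|\nu\|\le\beta(v)+\varepsilon+\varepsilon\|\nu\|.$$
Letting $\varepsilon\to0$ gives $\beta(v)\ge1$. Apply this to $(1-\theta)\bar v+\theta\nu_j$ for $\theta\in[0,1]$. The continuous function $\theta\mapsto\beta((1-\theta)\bar v+\theta v_j)$ takes no value in $(0,1)$. It is at least $1$ at $\theta=0$, and hence also at $\theta=1$. ∎

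The next lemma replaces functions by characteristic functions while respecting pointwise relations among them. The idea that generic linear perturbations have extremal minimizers appears in [4, 6, 10].

**Lemma 2.7.** *Let $0\in V\subset\{0,1\}^d$, and let $Z=\{z\in L_\infty^d\mid z(x)\in\operatorname{conv}V\text{ a.e.}\}$. Let $A_1,\dots,A_k$ be linearly independent forms, each a convex combination of the coordinates. Suppose that some $z^*\in\operatorname{int}Z$ satisfies $\kappa(A_jz^*)>-\infty$ for all $j$.*

*If $\bar z\in Z$ and $\kappa(A_j\bar z)>1$ for all $j$, then there are $V$-valued functions $z^n\xrightarrow{w^*}\bar z$ with $\kappa(A_jz^n)\to\kappa(A_j\bar z)$ for all $j$.*

*Proof.* Fix $n$. For $w\in L_2^d$, put
$$M(w)=\min_{z\in Z}\Big\{n\rho(z-\bar z)+\langle w,z\rangle-\sum_j\kappa(A_jz)\Big\}.$$
The minimum is finite, and it is attained by $w^*$-compactness. The function $M$ is concave and Lipschitz. Let $W_R$ be the closed set of those $w$ for which
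$$n\rho(z-\bar z)+\langle w,z\rangle-\sum_js_j+\sum_js_jq_R(A_jz/s_j)\ge M(w)\tag{2.3}$$
for all $z\in Z$ and $s_1,\dots,s_k>0$.

The sets $W_R$ cover $L_2^d$. Indeed, apply Lemma 2.6 to $\Phi(z)=n\rho(z-\bar z)+\langle w,z\rangle-M(w)$. By (H2), the resulting $v_j$ lie in a common $B_R$. Then $\langle v_j,A_jz\rangle\ge s_j-s_jq_R(A_jz/s_j)$, which gives (2.3).

By Baire's theorem, $\bigcup_R\operatorname{int}W_R$ is open and dense. By Asplund's theorem, it contains a point $w^n$ with $\|w^n\|_2\le1/n$ at which $M$ is Fréchet differentiable. Let $z^n$ attain $M(w^n)$. Comparison with $\bar z$ gives
$$n\rho(z^n-\bar z)-\sum_j\kappa(A_jz^n)\le-\sum_j\kappa(A_j\bar z)+O(1/n).$$
Since $\kappa$ is bounded above on $K$, we get $z^n\xrightarrow{w^*}\bar z$. The same inequality and upper semicontinuity give $\kappa(A_jz^n)\to\kappa(A_j\bar z)$ for every $j$.

Fix $n$ so large that all $s_j:=\kappa(A_jz^n)$ exceed $1$. Write $z=z^n$ and $w=w^n$, and choose $R$ with $w\in\operatorname{int}W_R$. We show that $z$ is $V$-valued.

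Otherwise, on a set of positive measure, $z(x)$ is a convex combination of points of $V$ with at least two positive weights. As $V$ is finite, there is then $\varphi\in L_\infty^d\setminus\{0\}$ with $z\pm2\varphi\in Z$. Put $c_j=A_jz/s_j\in C$ and $\psi_j=A_j\varphi/s_j$. Since $c_j\pm2\psi_j\in K$,
$$|\psi_j|\le\tfrac12\min\{c_j,1-c_j\}\le c_j(1-c_j).$$
For small $\tau>0$, all the points $w-\tau\varphi\xi_l$ lie in $W_R$. Apply (2.3) to them, with $z+\varphi\xi_l$ in place of $z$. By Lemma 2.5, the left side tends to $M(w)-\tau\|\varphi\|_2^2$ as $l\to\infty$.

On the other hand, $z$ is a supergradient of $M$ at $w$, so it is the Fréchet derivative. The right side is therefore $M(w)-\tau\langle\varphi\xi_l,z\rangle+o(\tau)$, uniformly in $l$. Letting $l\to\infty$ gives $\tau\|\varphi\|_2^2\le o(\tau)$, a contradiction. ∎

*Proof of Theorem 2.3.* Part (a) was proved in Lemma 2.4. We prove (b) in three steps.

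**Step 1.** *We have $\kappa(\chi_\Omega)\le1$ for all $\Omega\in\mathcal U$.*

Suppose that $\kappa(\chi_\Omega)>1$, and let $\mathcal U$ contain the closed ball of radius $\delta>0$ about $\Omega$. Put
$$V_k=\{(x,y_1,\dots,y_k)\in\{0,1\}^{k+1}\mid y_j\le x\text{ for all }j\}.$$
The convex hull of $V_k$ is given by $0\le y_j\le x\le1$. Hence Lemma 2.7 applies to $V_k$, with the coordinates as forms and $z^*=(c^*,c^*/2,\dots,c^*/2)$.

Starting from $u^0=\chi_\Omega$, we construct $V_k$-valued functions $(u^k,g_1^k,\dots,g_k^k)$ with
$$\kappa(u^k)>1,\qquad 1<\kappa(g_j^k)<1+2^{-k}.\tag{2.4}$$
Given stage $k$, put $\theta(f)=\min\{1,(1+2^{-k-2})/\kappa(f)\}$ and $\theta_k=\theta(u^k)$. Apply Lemma 2.7 with $V_{k+1}$ to
$$\bar z=\big(u^k,\ \theta(g_1^k)g_1^k,\dots,\theta(g_k^k)g_k^k,\ \theta_ku^k\big).$$
Note that $1-\theta(g_j^k)<2^{-k}$. In view of (2.1), we obtain stage $k+1$, satisfying (2.4) and
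$$\|u^{k+1}-u^k\|_1<2^{-k-1}\delta,\qquad \|g_j^{k+1}-g_j^k\|_1<2^{-k}\ \ (j\le k),\qquad \rho(g_{k+1}^{k+1}-\theta_ku^k)<2^{-k}.$$

Consequently $u^k\to\chi_{\Omega'}$ and $g_j^k\to\chi_{\Gamma_j}$ in $L_1$, where $\Omega'\in\mathcal U$ and $\Gamma_j\subset\Omega'$. By (2.4),
$$\chi_{\Gamma_j}=\lim_kg_j^k/\kappa(g_j^k)\in C.$$
Also $\rho(\chi_{\Gamma_{k+1}}-\theta_k\chi_{\Omega'})\to0$. Along a subsequence on which $\theta_k$ converges to some $\alpha$, the sets $\Gamma_{k+1}$ form an inner sequence for $(\alpha,\emptyset,\Omega')$. Thus some $\Gamma_j$ lies in $\mathcal U$, contrary to $\chi_{\mathcal U}\cap C=\emptyset$.

**Step 2.** *We have $\kappa(\sum_{i=1}^Na_i\chi_{\Omega_i})\le1$ whenever $\Omega_i\in\mathcal U$, $a_i>0$ and $\sum_ia_i=1$.*

We use induction on $N$, the case $N=1$ being Step 1. Let $N\ge2$, and suppose that the value exceeds some $s>1$. Let $\mathcal U$ contain the closed ball of radius $\delta>0$ about each $\Omega_i$. Put $\alpha=a_2/(a_1+a_2)$, and now define
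$$V_k=\{(x,y)\in\{0,1\}^N\times\{0,1\}^k\mid y_j\in\{x_1,x_2\}\text{ for all }j\},$$
$$A_0(x,y)=\sum_ia_ix_i,\qquad A_j(x,y)=(a_1+a_2)y_j+\sum_{i\ge3}a_ix_i\quad(1\le j\le k).$$
These forms are linearly independent. The set $V_k$ contains $0$, the unit vectors $e_1,\dots,e_N$, and the vectors $e_1+e_{N+j}$, so $\operatorname{conv}V_k$ has full dimension. It is symmetric about $(1/2,\dots,1/2)$, and hence contains $(t,\dots,t)$ in its interior for $0<t<1$. Thus Lemma 2.7 applies with $z^*=(c^*,\dots,c^*)$.

Starting from $z^0=(\chi_{\Omega_1},\dots,\chi_{\Omega_N})$, we construct $V_k$-valued functions
$$z^k=(u_1^k,\dots,u_N^k,g_1^k,\dots,g_k^k)\quad\text{with}\quad\kappa(A_jz^k)>s\quad(0\le j\le k).$$
Given $z^k$, let $h^k=(1-\alpha)u_1^k+\alpha u_2^k$. Then $(z^k,h^k)$ takes values in $\operatorname{conv}V_{k+1}$, and $A_{k+1}(z^k,h^k)=A_0z^k$. By Lemma 2.7 and (2.1), we can choose $z^{k+1}$ so that each old coordinate moves by less than $2^{-k-1}\delta$ in $L_1$, and $\rho(g_{k+1}^{k+1}-h^k)<2^{-k}$.

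Then $u_i^k\to\chi_{\Omega_i'}$ and $g_j^k\to\chi_{\Gamma_j}$ in $L_1$, with $\Omega_i'\in\mathcal U$. By construction, $\{\Gamma_j\}$ is an inner sequence for $(\alpha,\Omega_1',\Omega_2')$. Hence $\Gamma_j\in\mathcal U$ for some $j$. By upper semicontinuity,
$$\kappa\Big((a_1+a_2)\chi_{\Gamma_j}+\sum_{i\ge3}a_i\chi_{\Omega_i'}\Big)\ge s>1.$$
This contradicts the assertion for $N-1$.

**Step 3.** *Separation.*

For each $\Omega\in\mathcal U$, choose $\delta_\Omega>0$ such that $\mathcal U$ contains the ball of that radius about $\Omega$. Let $Z$ be the convex hull of the union of the sets
$$K_\Omega=\{f\in K\mid\|f-\chi_\Omega\|_1<\delta_\Omega\},\qquad\Omega\in\mathcal U.$$
By (2.1), each $K_\Omega$ is relatively $w^*$-open in $K$.

We have $\kappa\le1$ on $Z$. Indeed, suppose that $\kappa(\sum_{i=1}^Na_if_i)>1$ for a convex combination with $f_i\in K_{\Omega_i}$. Use Lemma 2.7 with $V=\{0,1\}^N$, the single form $\sum_ia_ix_i$, and $z^*=(c^*,\dots,c^*)$. It replaces the $f_i$ by characteristic functions in $K_{\Omega_i}$ and keeps the strict inequality. This contradicts Step 2.

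For small $t>0$, the point $tc^*$ is interior to $K_\emptyset\subset Z$. Lemma 2.6, with $d=k=1$ and $\Phi\equiv1$, gives $v\in L_1$ such that $\beta(v)\ge1$ and $\langle v,\cdot\rangle\le1$ on $Z$.

Suppose that $\langle v,\chi_\Omega\rangle=1$ for some $\Omega\in\mathcal U$. Since $(1-t)\chi_\Omega+tK\subset Z$ for small $t>0$, it follows that $\langle v,\cdot\rangle\le1$ on $K$. But $\langle v,c^*\rangle\ge1$ and $c^*\in\operatorname{int}K$. This forces $v=0$, which is impossible. Hence $\langle v,\chi_\Omega\rangle<1\le\beta(v)$ for all $\Omega\in\mathcal U$. ∎

## 3. Surrogate duality

Let $I=\{1,\dots,p\}$, and let $G_i:\mathcal A\to\mathbb R$, $i\in I$, be convex set functions. We study the problem
$$\text{minimize }F(\Omega)\quad\text{subject to}\quad G_i(\Omega)\le0\ \ (i\in I).$$
Its feasible family is denoted by $\mathcal S$. For $\lambda\in\mathbb R^p_+$, put $\lambda G=\sum_i\lambda_iG_i$ and $\mathcal S_\lambda=\{\Omega\mid\lambda G(\Omega)\le0\}$. We say that *surrogate duality holds for $F$* if
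$$\inf_{\Omega\in\mathcal S}F(\Omega)=\max_{\lambda\in\mathbb R^p_+}\ \inf_{\Omega\in\mathcal S_\lambda}F(\Omega).$$
Define the cone
$$\mathcal N=\bigcup_{\lambda\in\mathbb R_+^p}\{(v,r)\in L_1\times\mathbb R\mid\langle v,\chi_\Omega\rangle\le r\text{ for all }\Omega\in\mathcal S_\lambda\}.$$

**Theorem 3.1.** *Let $G_1,\dots,G_p$ be real-valued convex set functions on $\mathcal A$ with $\mathcal S\neq\emptyset$. The following are equivalent.*

(i) *$\mathcal N=\{(v,r)\mid\langle v,\chi_\Omega\rangle\le r\text{ for all }\Omega\in\mathcal S\}$.*

(ii) *Surrogate duality holds for $F(\Omega)=\int_\Omega v\,dm$, for every $v\in L_1$.*

(iii) *Surrogate duality holds for every $w^*$-usc quasiconvex $F:\mathcal A\to\mathbb R$.*

*If every $G_i$ is also $w^*$-lower semicontinuous, these conditions are equivalent to*

(iv) *$\mathcal N$ is norm-closed in $L_1\times\mathbb R$.*

*Proof.* Weak duality holds because $\mathcal S\subset\mathcal S_\lambda$. The equivalence of (i) and (ii) then follows on replacing $v$ by $-v$. The implications (iii)⇒(ii) and (i)⇒(iv) are immediate.

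Assume either (i), or (iv) together with lower semicontinuity. We prove (iii). Let $P=\max\{0,G_1,\dots,G_p\}$, which is convex. We first find a nonempty $w^*$-compact convex set $C\subset K$ satisfying (H1) and the following two conditions, where $\beta(v)=\min_{c\in C}\langle v,c\rangle$.

(C1) If $\chi_\Omega\in C$, then $\Omega$ is in the closure of $\mathcal S$.

(C2) For every $v\in L_1$, there is $\lambda\in\mathbb R_+^p$ with $\langle v,\chi_\Omega\rangle\ge\beta(v)$ for all $\Omega\in\mathcal S_\lambda$.

Under (i), the set $C=\overline{\mathrm{co}}\,\mathcal S$ has these properties.

Under (iv), take $C=\bigcap_{\varepsilon>0}\overline{\mathrm{co}}\,\{P<\varepsilon\}$, which contains $\chi_{\mathcal S}$ and satisfies (H1). If $\chi_\Omega\in C$, then $\Omega$ is in the closure of every family $\{P<\varepsilon\}$. Lower semicontinuity gives $P(\Omega)=0$, so (C1) holds. To prove (C2), let $r<\beta(v)$. By compactness, there is $\varepsilon>0$ such that $\langle v,\cdot\rangle>r$ on $\overline{\mathrm{co}}\,\{P<\varepsilon\}$. Hence $\max_iG_i\ge\varepsilon$ on the convex family $\{\Omega\mid\langle v,\chi_\Omega\rangle<r\}$. By Lemma 2.2 (ii), this family misses some $\mathcal S_\lambda$, that is, $(-v,-r)\in\mathcal N$. Letting $r\uparrow\beta(v)$ and using (iv) gives (C2).

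Next, consider the convex cone
$$D=\{\lambda\in\mathbb R^p_+\mid\lambda G\ge0\text{ on }\mathcal A\}.$$
As in facial reduction [3], choose $\bar\lambda$ in the relative interior of $D$. We claim that
$$\text{(H2) holds for every }\Omega_0\in\mathcal S_{\bar\lambda}.\tag{3.1}$$
The linear function $\lambda\mapsto\lambda G(\Omega_0)$ is nonnegative on $D$ and vanishes at $\bar\lambda$, so it vanishes on $D$. Let $\langle v,\chi_{\Omega_0}\rangle<\beta(v)$, and take $\lambda$ from (C2). Then $\lambda G(\Omega_0)>0$, so $\lambda\notin D$. Thus there is $\Lambda$ with $b:=-\lambda G(\Lambda)>0$. By (C2), $a:=\langle v,\chi_\Lambda\rangle-\beta(v)\ge0$.

Suppose that $h:=\lambda G(\Omega)>0$. For $h/(h+b)<\alpha\le1$, an inner sequence for $(\alpha,\Omega,\Lambda)$ is eventually in $\mathcal S_\lambda$. Hence
$$(1-\alpha)\big(\langle v,\chi_\Omega\rangle-\beta(v)\big)+\alpha a\ge0.$$
Letting $\alpha\downarrow h/(h+b)$ gives $\langle v,\chi_\Omega\rangle+(a/b)h\ge\beta(v)$. This is (2.2) with $R=(a/b)\sum_i\lambda_i$. For $\Omega\in\mathcal S_\lambda$, (2.2) follows directly from (C2). This proves (3.1).

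Now let $F$ be $w^*$-usc and quasiconvex. Put $\mu=\inf_{\mathcal S}F$ and $\mathcal U=\{\Omega\mid F(\Omega)<\mu\}$. The family $\mathcal U$ is open and convex, and it misses $\mathcal S$. By (C1), $\chi_{\mathcal U}\cap C=\emptyset$. It suffices to find $\lambda$ with $\mathcal U\cap\mathcal S_\lambda=\emptyset$.

If $\bar\lambda$ does not have this property, choose $\Omega_0\in\mathcal U\cap\mathcal S_{\bar\lambda}$. By (3.1) and Theorem 2.3, there is $v$ with $\langle v,\chi_\Omega\rangle<\beta(v)$ on $\mathcal U$. The multiplier given by (C2) for this $v$ has the required property. ∎

We turn to conditions that can be checked directly. Call $G_i$ *affine* if $G_i(\Omega)=\langle v_i,\chi_\Omega\rangle-b_i$ with $v_i\in L_1$ and $b_i\in\mathbb R$. The case $I_0=\emptyset$ of the next corollary is [8, Theorem 3.1].

**Corollary 3.2.** *Let $G_i$ be affine for $i\in I_0\subset I$. Suppose that there are $\Omega_1\in\mathcal S$ and $f_0\in\operatorname{int}K$ with*
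$$G_i(\Omega_1)<0\quad(i\notin I_0),\qquad\langle v_i,f_0\rangle\le b_i\quad(i\in I_0).$$
*Then surrogate duality holds for every real-valued $w^*$-usc quasiconvex set function on $\mathcal A$.*

*Proof.* We verify (ii). Let $v\in L_1$ and $\mu=\inf_{\mathcal S}\langle v,\chi_\Omega\rangle$. Let $Y$ consist of the points $(t,y)\in\mathbb R^{1+p}$ for which some $\Omega$ satisfies
$$\langle v,\chi_\Omega\rangle-\mu<t,\qquad G_i(\Omega)<y_i\ \ (i\notin I_0),\qquad G_i(\Omega)=y_i\ \ (i\in I_0).$$
By Lyapunov's theorem, inner sequences can be chosen along which the affine constraints are constant. Hence $Y$ is convex. It misses $-\mathbb R_+^{1+p}$.

A nonempty convex set disjoint from a nonempty polyhedron can be separated from it by a hyperplane that does not contain the convex set [12, Theorem 20.2]. Thus there is $(\tau,\lambda)\ge0$ such that $\tau t+\sum_i\lambda_iy_i$ is nonnegative and not identically zero on $Y$.

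Suppose that $\tau=0$. Then $\lambda G\ge0$, and evaluation at $\Omega_1$ gives $\lambda_i=0$ for $i\notin I_0$. The affine function $\sum_{i\in I_0}\lambda_i(\langle v_i,\cdot\rangle-b_i)$ is nonnegative on $K$ and nonpositive at the interior point $f_0$. It therefore vanishes identically, a contradiction.

So $\tau>0$, and $\langle v,\chi_\Omega\rangle\ge\mu$ on $\mathcal S_\lambda$. ∎

**Corollary 3.3.** *Let all $G_i$ be affine and $\mathcal S\ne\emptyset$. Then Theorem 3.1 (iii) holds if and only if at least one of the following holds.*

(a) *Some $f_0\in\operatorname{int}K$ satisfies $\langle v_i,f_0\rangle\le b_i$ for all $i\in I$.*

(b) *$\mathcal S=\mathcal S_\lambda$ for some $\lambda\in\mathbb R_+^p$.*

*Proof.* Condition (b) is clearly sufficient, and (a) is sufficient by Corollary 3.2. Conversely, suppose that (iii) holds and (b) fails. With $\bar\lambda$ as in (3.1), choose $\Omega_0\in\mathcal S_{\bar\lambda}\setminus\mathcal S$. Since $\mathcal S$ is closed, $\chi_{\Omega_0}\notin C=\overline{\mathrm{co}}\,\mathcal S$. By (3.1) and Theorem 2.3 (a), $C$ meets $\operatorname{int}K$. This gives (a). ∎

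Theorem 3.1 also applies to systems outside both corollaries.

**Example 3.4.** Partition $X$ into sets $E_1,E_2,\dots$ of positive measure, and put
$$G_1(\Omega)=\sup_{n\ge1}\Big(\frac1{n+1}-\frac{m(\Omega\cap E_n)}{m(E_n)}\Big)^+,\qquad G_2(\Omega)=m(\Omega)-\frac34.$$
The function $G_1$ is convex, being a uniform limit of finite maxima of affine functions. The Slater condition fails because $G_1\ge0$. The family $\mathcal S$ is closed and nowhere dense, since removing any $E_n$ destroys feasibility.

Let $P=\max\{0,G_1,G_2\}$. Given $\Omega$, put $t=\min\{1,12P(\Omega)\}$ and $f=(1-t)\chi_\Omega+2t/3$. Then $f$ has mean at least $1/(n+1)$ on each $E_n$, and $\int f\,dm\le3/4$. For $v\in L_1$, Lyapunov's theorem on each $E_n$ gives $\Gamma\in\mathcal S$ with $\langle v,\chi_\Gamma\rangle=\langle v,f\rangle$. Hence, with $R=12\|v\|_1$,
$$\langle v,\chi_\Omega\rangle+RP(\Omega)\ge\inf_{\Gamma\in\mathcal S}\langle v,\chi_\Gamma\rangle.$$
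Apply Lemma 2.2 (ii) to $\langle v,\chi_\Omega\rangle$ and $\langle v,\chi_\Omega\rangle+RG_i(\Omega)$, $i=1,2$. This gives condition (ii) of Theorem 3.1, and therefore (iii).

**Remark 3.5.** The implication (ii)⇒(iii) fails for countably many constraints with finitely supported multipliers. Let $\Gamma_l=\{\xi_l=1\}$, and put
$$\mathcal S=\{\Omega\mid|m(\Omega)-\tfrac12|\ge\tfrac14\},\qquad\mathcal M_n=\mathcal S\cup\{\Gamma_l\mid l\ge n\}.$$
The sequence $\{\Gamma_l\}$ has no convergent subsequence in $\mathcal A$. Hence each $\mathcal M_n$ is closed, and $\bigcap_n\mathcal M_n=\mathcal S$. Let $G_n(\Omega)$ be the $\rho$-distance from $\chi_\Omega$ to $\overline{\mathrm{co}}\,\mathcal M_n$. It is a nonnegative $w^*$-continuous convex set function with zero set $\mathcal M_n$. So $\mathcal S$ is the feasible family of the system $G_n\le0$, $n\in\mathbb N$.

For $v\ne0$, choose $E$ with $m(E)\le1/4$ and $\int_Ev\,dm\ne0$. Averaging over the pairs $\{E,X\}$ and $\{\emptyset,X\setminus E\}$ shows that
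$$\inf_{\Omega\in\mathcal S}\langle v,\chi_\Omega\rangle<\tfrac12\int v\,dm=\lim_l\langle v,\chi_{\Gamma_l}\rangle.$$
Thus the infima over $\mathcal S$ and $\mathcal M_n$ agree for large $n$, and (ii) holds. However, the continuous convex function $F(\Omega)=|m(\Omega)-1/2|$ has infimum $1/4$ on $\mathcal S$, and infimum $0$ on $\mathcal S_\lambda$ for every finitely supported $\lambda\ge0$.

**Remark 3.6.** The analogue of Theorem 3.1 on a finite-dimensional cube is false. On $[0,1]^2$, consider the constraints $y\le0$ and $1/2-x\le0$. Linear programming gives surrogate duality for all linear objectives. The function equal to $1$ on the feasible set and $0$ elsewhere is usc and quasiconvex. Its primal value is $1$, while every surrogate problem has value $0$. In our setting, atomlessness excludes this behaviour through Theorem 2.3 (a).
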